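# Optimal Combined-Probability Estimation with Limited Memory and Limited Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

The combined probabilities of the symbols seen $0,1,\dots,n$ times in $n$ i.i.d. samples can be estimated to $\ell_1$ distance about $n^{-1/4}$, uniformly over all discrete distributions. We determine, up to constant factors, how much memory and how much smoothing this takes. With one pass and $s$ bits of memory, the minimax expected error is $\Theta(\min\{1,\,n^{-1/4}+\sqrt n\log n/s\})$, so the optimal rate needs $\Theta(n^{3/4}\log n)$ bits. With $t$ passes, $s$ is replaced by $ts$, provided that $s$ is at least a sufficiently large constant times $\sqrt n$. If the estimate for each multiplicity may use only the prevalences within distance $r\ge1$ of it, the minimax expected error is $\Theta(n^{-1/4}+n^{-1/6}r^{-1/2})$. The memory bound rests on a tight communication lower bound for approximating the histogram of a sum of two random vectors.

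**Keywords:** Good-Turing estimators, streaming algorithms, communication complexity, smoothing, minimax rates

## 1. Introduction

Good-Turing estimators are designed for large alphabets, where even storing the counts is expensive.

Draw $n$ independent samples from a discrete distribution, and write $M_\mu$ for the total probability of the symbols drawn exactly $\mu$ times. Acharya, Jafarpour, Orlitsky, and Suresh (2013) studied the estimation of $M=(M_0,\dots,M_n)$ in $\ell_1$ distance. They showed that choosing between the empirical and Good-Turing estimates gives error $\widetilde\Theta(n^{-1/6})$, while a smoothed linear-time estimator attains the optimal error $\widetilde\Theta(n^{-1/4})$. The exponent $1/4$ cannot be improved, but one can hope to reach it with fewer resources. Their estimator starts from a count of every observed symbol, and it smooths over a polynomially wide range of multiplicities. We find how far each requirement can be reduced. Specifically, we:

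1. Prove that error $O(\epsilon)$, for $n^{-1/4}\le\epsilon\le1$ and a small enough implied constant, requires $\Omega(\sqrt n\log n/\epsilon)$ bits of memory in one pass, and a $1/t$ fraction of this in $t$ passes. The bound holds for i.i.d. samples, even if the estimator knows the distribution.

2. Give a matching one-pass estimator, which counts only the symbols that occur among the first $\sqrt n/\epsilon$ samples. In particular, $n^{3/4}$ counters suffice for the optimal rate. It extends to $t$ passes with $O(\sqrt n)$ additional bits.

3. Show that the best error obtainable from smoothing windows of radius $r$ is $\Theta(n^{-1/4}+n^{-1/6}r^{-1/2})$. No formula in a bounded number of adjacent prevalences improves on $n^{-1/6}$, and the optimal rate needs radius $\Theta(n^{1/6})$.

4. Show that two parties who want a good approximation to the histogram of the sum of their vectors must communicate a constant fraction of their inputs. This also gives a multi-pass lower bound for estimating the profile of a data stream.

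Sections 2, 3, and 4 treat memory, smoothing, and the communication problem, each with its definitions, earlier work, and new statements. Section 5 presents the estimator and the main arguments. The appendices contain standard facts and the remaining proofs.

## 2. Estimation with limited memory

### 2.1. Background

Let $X_1,\dots,X_n$ be drawn independently from a distribution $p$ on a countable alphabet. The *multiplicity* $\mu_x$ is the number of occurrences of the symbol $x$. For $\mu\ge1$, the *prevalence* $\Phi_\mu$ is the number of symbols of multiplicity $\mu$, and the list of prevalences is the *profile*. The *combined probability* and its empirical and Good-Turing estimates are
$$M_\mu=\sum_{x:\mu_x=\mu}p_x,\qquad E_\mu=\frac{\mu\Phi_\mu}{n},\qquad G_\mu=E_{\mu+1},$$
with $E_0=0$. The *risk* of an estimator $\widehat M$ is $\sup_p\mathbb E\|\widehat M-M\|_1$.

A *$(t,s)$-estimator* reads $X_1,\dots,X_n$ in order, $t$ times, and retains a state of at most $s$ bits between consecutive symbols. Its updates may depend on $n$, the pass, the position, and a random string that is not charged to its memory. Its output is a function of the final state and the random string. Let $R(n,t,s)$ be the infimum of the risks of such estimators.

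Throughout, logarithms are natural and $n$ exceeds an absolute constant. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences. Constants implicit in $O$, $\Omega$, and $\Theta$ are absolute too, and a tilde hides powers of $\log n$.

### 2.2. Previous results

The estimate $G_\mu$ appeared in Good (1953). McAllester and Schapire (2000) and Drukh and Mansour (2004) proved uniform bounds on its error. Acharya et al. (2013) established the optimal orders $\widetilde\Theta(n^{-1/4})$ in $\ell_1$ distance and $\widetilde\Theta(n^{-1/2})$ in KL divergence. Orlitsky and Suresh (2015) and Han et al. (2025) developed the related problem of estimating $p$ as well as an oracle can, and Yi and You (2026) found the minimax constant for $M_0$. None of these results restricts memory.

In the streaming literature, Datar and Muthukrishnan (2002) estimated single prevalences. Chen, Indyk, and Woodruff (2024) found the optimal space for estimating many at once. If the stream has $d$ distinct symbols and $\tau$ is constant, they estimate $\Phi_1,\dots,\Phi_\tau$ to total error $\epsilon d$ with $O(\epsilon^{-2})$ bits. They estimate the whole profile to total error $\epsilon n$ with $O(\epsilon^{-2}\log(1/\epsilon))$ bits. Both bounds omit additive logarithmic terms.

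These guarantees weigh all prevalences equally, whereas $M_\mu$ weighs $\Phi_\mu$ by roughly $\mu/n$. Miscounting one frequent symbol is negligible for them, but can cause constant error in $M$. For random streams, Woodruff (2009) proved lower bounds on counting distinct symbols. We know of no earlier memory-accuracy tradeoff for $M$.

### 2.3. New results

**Theorem 1** *If $t=1$, or if $t$ is arbitrary and $s\ge C\sqrt n$, then*
$$R(n,t,s)=\Theta\left(\min\left\{1,\ \frac1{n^{1/4}}+\frac{\sqrt n\log n}{ts}\right\}\right).$$
*The lower bound holds for all $t,s\ge1$.*

When symbols are words of $O(\log n)$ bits, the estimator attaining this bound is deterministic. The next theorem shows that the memory term is present even when there is nothing to learn about $p$.

**Theorem 2** *For every $\epsilon\in[n^{-1/4},1]$ there is a distribution $p$ on at most $n$ symbols with the following property. Every $(t,s)$-estimator with $ts\le c\sqrt n\log n/\epsilon$, including one designed for $p$, satisfies*
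$$\Pr\big(\|\widehat M-M\|_1\ge c\epsilon\big)\ge c.$$

The vector $M$ has at most $\sqrt{2n}+1$ nonzero entries, so $O(\sqrt n\log n)$ bits describe it to accuracy $1/n$. At the optimal rate, the memory needed to compute the estimate in one pass therefore exceeds the length of the answer by a factor of order at least $n^{1/4}$.

By Pinsker's inequality, an estimator as in Theorem 2 that outputs a probability vector incurs KL divergence $\Omega(\epsilon^2)$ with constant probability. Hence the KL guarantee of Acharya et al. (2013) also requires $ts=\widetilde\Omega(n^{3/4})$. We prove matching upper bounds only for $\ell_1$ distance.

## 3. Estimation with limited smoothing

### 3.1. Background

The Good-Turing estimate is noisy because it depends on a single prevalence. Smoothing reduces the noise by drawing on nearby prevalences.

Call an estimator *$r$-local* if each $\widehat M_\mu$ is a possibly randomized function of $n$, $\mu$, and the prevalences $\Phi_\nu$ with $|\nu-\mu|\le r$. The function is otherwise arbitrary. The estimates need not sum to one, and no global normalization is applied. Both $E$ and $G$ are $1$-local.

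### 3.2. Previous results

Smoothing the prevalences was already proposed by Good (1953), and Gale and Sampson (1995) gave a widely used method. Lemma 1 of Acharya et al. (2013) shows that selecting the better of $E_\mu$ and $G_\mu$ for each $\mu$ leaves error $\widetilde\Omega(n^{-1/6})$. That lemma concerns two particular formulas, and does not exclude a better formula in the same prevalences or a few more. Before normalization, their optimal estimator is local, with a radius that can grow as a power of $\mu$.

### 3.3. New results

**Theorem 3** *For every integer $r\ge1$, the smallest risk of an $r$-local estimator is*
$$\Theta\left(\frac1{n^{1/4}}+\frac1{n^{1/6}\sqrt r}\right).$$
*It is attained by an estimator that is linear in the prevalences.*

The two rates of Acharya et al. (2013) are thus the endpoints of one tradeoff. Windows of polylogarithmic radius leave the exponent at $1/6$, and nonlinear rules gain at most a constant factor at any radius.

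## 4. Histograms of sums

### 4.1. Background

Alice and Bob hold independent uniform arrays $A,B\in\mathbb Z_w^{g\times m}$. They want to approximate, in each of the $g$ rows, the histogram of the sum:
$$H_{j,z}=\big|\{x:A_{j,x}+B_{j,x}\equiv z \pmod w\}\big|,\qquad z\in\mathbb Z_w.$$
A protocol may use public coins and any number of rounds. Its output $\widehat H$ is a function of the transcript and the coins.

Without communication, the guess $\widehat H_{j,z}=m/w$ has expected $\ell_1$ error at most $g\sqrt{mw}$. Exchanging the inputs costs $O(gm\log w)$ bits and gives $H$ exactly.

### 4.2. Previous results

For $g=1$ and $w=2$, this is the estimation form of the gap-Hamming problem, which Indyk and Woodruff (2003) introduced for streaming lower bounds. Chakrabarti and Regev (2012) proved that it requires $\Omega(m)$ bits, and Vidick (2012) and Sherstov (2012) gave simpler proofs. These proofs show that an inner product cannot be concentrated on a large combinatorial rectangle, and we follow the same plan. The additional difficulty here is that the protocol may spend order $\log w$ bits on every coordinate.

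### 4.3. New results

**Theorem 4** *There is a constant $w_0$ such that, for all $m\ge w\ge w_0$ and $g\ge1$, every protocol that sends at most $(gm\log w)/1000$ bits satisfies*
$$\Pr\left(\|\widehat H-H\|_1\ge\frac{g\sqrt{mw}}{32}\right)\ge2^{-10}.$$

Theorem 4 also bounds from below the dependence on $\tau$ in the first problem of Chen et al. (2024), for any number of passes.

**Corollary 5** *Let $\tau\ge2w_0+2$ and $\epsilon\le1/100$. Consider streams of length at most $\tau^2/\epsilon^2$ over an alphabet of size at least $\tau/\epsilon^2$. Suppose that on every such stream a $t$-pass, $s$-bit algorithm outputs, from its final state, estimates satisfying*
$$\sum_{\mu=1}^{\tau}|\widehat\Phi_\mu-\Phi_\mu|\le\epsilon d$$
*with probability at least $2/3$, where $d$ is the number of distinct symbols. Then $ts=\Omega(\epsilon^{-2}\tau\log\tau)$.*

## 5. Analysis

Sections 5.1 and 5.2 construct the estimator and prove the upper bounds. Section 5.3 proves Theorem 4, and Section 5.4 embeds the communication problem in an i.i.d. sample. Section 5.5 states the statistical lower bounds and completes Theorems 1 and 3.

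### 5.1. Proposed estimator

Like Acharya et al. (2013), we use Good-Turing at small multiplicities, a smoothed estimate at intermediate ones, and the empirical estimate at large ones. They smooth the two terms of a ratio. We smooth the difference $G-E$, which keeps the estimator linear and lets us apply it to approximate prevalences.

Fix $r\ge1$ and set
$$\eta=\max\{n^{-1/4},\,n^{-1/6}r^{-1/2}\},\qquad \mu^*=\lfloor\eta^{-2}\rfloor,\qquad h_\mu=\min\big\{r,\ \lceil\sqrt\eta\,(\mu+1)^{3/4}\rceil\big\}.$$
For a sequence $e$, define
$$(\mathcal De)_\mu=\frac1{h_\mu^2}\sum_{i=1}^{h_\mu}\big(e_{\mu+i}-e_{\mu+1-i}\big)\quad\text{for }0\le\mu\le\mu^*,$$
and $(\mathcal De)_\mu=0$ for $\mu>\mu^*$. The estimator is
$$F=E+\mathcal DE.$$
It is linear and $r$-local, and $F_\mu=G_\mu$ whenever $\mu\le\mu^*$ and $h_\mu=1$.

**Lemma 6** *For every sequence $e$, $\|\mathcal De\|_1\le10\|e\|_1$. For every distribution $p$, $\mathbb E\|F-M\|_1\le C\eta$.*

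The proof is in Appendix B.1. The lemma gives the upper bound in Theorem 3.

### 5.2. Counting the symbols of a prefix

Fix $k\le n$. Let $T_\mu$ be the number of symbols that occur among $X_1,\dots,X_k$ and have multiplicity $\mu$ in the whole sample. Put
$$\pi_\mu=1-\binom{n-\mu}{k}\Big/\binom nk,\qquad \widetilde E_\mu=\frac{\mu T_\mu}{n\pi_\mu},\qquad\widetilde E_0=0.$$
Counting the symbols found at sampled positions goes back to Alon, Matias, and Szegedy (1999). The reweighting is that of Horvitz and Thompson (1952).

**Lemma 7** *For every $p$, $\mathbb E\|\widetilde E-E\|_1\le2\sqrt n/k$. Moreover, $\|\widetilde E\|_1\le2$ for every sequence.*

**Proof** Condition on the multiplicities, so that the order of the sample is uniform. A set of symbols of total multiplicity $a$ is absent from the prefix with probability
$$\prod_{i=0}^{k-1}\Big(1-\frac a{n-i}\Big)_+.$$
Thus a symbol of multiplicity $\mu$ is present with probability $\pi_\mu\ge1-e^{-k\mu/n}$. Since $(1-u-v)_+\le(1-u)_+(1-v)_+$ for $u,v\ge0$, the presence indicators of two symbols have nonpositive covariance.

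Hence $\widetilde E_\mu$ has conditional mean $E_\mu$ and conditional variance at most $E_\mu\,\mu/(n(e^{k\mu/n}-1))$. By Cauchy-Schwarz and $\sum_\mu E_\mu=1$,
$$\big(\mathbb E\|\widetilde E-E\|_1\big)^2\le\sum_{\mu\ge1}\frac{\mu}{n(e^{k\mu/n}-1)}\le\frac n{k^2}\int_0^\infty\frac{u\,du}{e^u-1}\le\frac{2n}{k^2}.$$
Finally, $1/\pi_\mu\le1+n/(k\mu)$, so $\|\widetilde E\|_1\le\sum_\mu T_\mu(\mu/n+1/k)\le2$. ∎

**Proof of the upper bound in Theorem 1** Take $r=\lceil n^{1/6}\rceil$ and output $\widetilde F=\widetilde E+\mathcal D\widetilde E$. By Lemmas 6 and 7,
$$\mathbb E\|\widetilde F-M\|_1\le Cn^{-1/4}+22\sqrt n/k.$$
It remains to compute $(T_\mu)$ for $k=\min\{n,tK\}$, where $K=\lfloor cs/\log n\rfloor$ and $s\ge C\sqrt n$.

Suppose first that symbols have $O(\log n)$ bits. Divide the prefix into batches of at most $K$ positions. Pass $i$ counts the distinct symbols of batch $i$, and discards any that it meets in an earlier batch. It also stores batch $i+1$ for the next pass. In the first pass, the counters are opened as the first batch arrives. At the end of each pass, the surviving counts are added to $(T_\mu)$.

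The batches and counters occupy $O(K\log n)$ bits. The vector $(T_\mu)$ always represents a partition of an integer at most $n$. There are $e^{O(\sqrt n)}$ such partitions (Hardy and Ramanujan, 1918), so it occupies $O(\sqrt n)$ bits. The total is at most $s$.

For a general alphabet, use the random string to hash the symbols to $\{1,\dots,n^3\}$. Two distinct sampled symbols collide with probability at most $1/n$, and $\|\widetilde F\|_1\le22$ always. Hashing therefore adds $O(1/n)$ to the risk.

If $t=1$ and $s<C\sqrt n$, the claimed bound is a constant, and $\widehat M=0$ attains it. ∎

### 5.3. Lower bound for histograms

Let $\zeta=e^{2\pi i/w}$. For $a\in\mathbb Z_w^m$ and $\omega\in\mathbb Z_w$, define the column vector
$$u_\omega(a)=(\zeta^{\omega a_x})_{x=1}^m.$$
For a distribution $\alpha$ on $\mathbb Z_w^m$, let $S_\omega^\alpha=\mathbb E_\alpha[u_\omega u_\omega^*]$, and let $D(\alpha)$ be the KL divergence of $\alpha$ from the uniform distribution. Write $\|\cdot\|_*$ for the trace norm.

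Under the uniform distribution, $S_\omega^\alpha=I$ for every $\omega\ne0$. The next lemma says that this remains approximately true for most $\omega$ until a constant fraction of the entropy $m\log w$ has been revealed. It is the source of the logarithm in Theorems 1, 2, and 4.

**Lemma 8** *For every $\alpha$,*
$$\frac1w\sum_{\omega\ne0}\|S^\alpha_\omega-I\|_*\le4\sqrt{\frac{m(D(\alpha)+m)}{\log w}}.$$

**Proof** Choose Hermitian matrices $Q_\omega$ of operator norm at most one with $\operatorname{tr}(Q_\omega(S_\omega^\alpha-I))=\|S_\omega^\alpha-I\|_*$. The entries of $u_\omega$ have modulus one, so the left side equals $\mathbb E_\alpha Z$, where
$$Z(a)=\frac1w\sum_{\omega\ne0}\sum_{x\ne y}Q_\omega(x,y)\,\zeta^{\omega(a_y-a_x)}$$
is real.

We bound the moment generating function of $Z$ under the uniform distribution by decoupling, as in the proof of the Hanson-Wright inequality by Rudelson and Vershynin (2013). For $J\subseteq\{1,\dots,m\}$, let $Z_J$ be the real part of the same sum restricted to $x\in J$ and $y\notin J$. For a uniformly random $J$, we have $Z=4\,\mathbb E_JZ_J$.

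Fix $J$ and $(a_y)_{y\notin J}$. Then $Z_J=\sum_{x\in J}z_x(a_x)$, where
$$z_x(b)=\operatorname{Re}\frac1w\sum_{\omega\ne0}\zeta^{-\omega b}v_{\omega,x},\qquad v_{\omega,x}=\sum_{y\notin J}Q_\omega(x,y)\zeta^{\omega a_y}.$$
Each $z_x$ sums to zero over $b\in\mathbb Z_w$. Put $\rho_x^2=\sum_bz_x(b)^2$. Parseval's identity and $\|Q_\omega\|\le1$ give
$$\sum_{x\in J}\rho_x^2\le\frac1w\sum_{\omega\ne0}\|v_\omega\|_2^2\le m.$$
For $l\ge2$ we have $\sum_b|z_x(b)|^l\le\rho_x^l$. Expanding the exponential therefore yields, for $\xi>0$,
$$\frac1w\sum_be^{4\xi z_x(b)}\le1+e^{4\xi\rho_x-\log w}\le2\exp\left(\frac{4\xi^2\rho_x^2}{\log w}\right).$$
The last step uses $4\xi\rho_x\le\log w+4\xi^2\rho_x^2/\log w$.

Multiply over $x\in J$, average over the other coordinates, and apply Jensen's inequality to $J$. This gives
$$\log\mathbb E_{\rm unif}\,e^{\xi Z}\le m+\frac{4\xi^2m}{\log w}.$$
By the variational inequality for KL divergence, $\xi\,\mathbb E_\alpha Z\le D(\alpha)+\log\mathbb E_{\rm unif}\,e^{\xi Z}$. Optimizing over $\xi$ proves the lemma. ∎

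Next we show that the histogram of a row keeps most of its variance unless much is known about one of the inputs.

**Lemma 9** *Let $a\sim\alpha$ and $b\sim\beta$ be independent in $\mathbb Z_w^m$, and let $(H_z)$ be the histogram of $a+b$. Then*
$$\sum_z\operatorname{Var}(H_z)\ge\frac{(w-1)(m-1)}w-4\sqrt{\frac{m(D(\alpha)+m)}{\log w}}-4\sqrt{\frac{m(D(\beta)+m)}{\log w}}.$$

**Proof** The Fourier coefficients of the histogram are
$$Y_\omega=\sum_zH_z\zeta^{\omega z}=u_{-\omega}(b)^*u_\omega(a).$$
By Parseval's identity, $\sum_z\operatorname{Var}(H_z)=\frac1w\sum_{\omega\ne0}\operatorname{Var}(Y_\omega)$. Let $\Sigma_\omega$ be the covariance matrix of $u_\omega(a)$. Conditioning on $b$ gives
$$\operatorname{Var}(Y_\omega)\ge\mathbb E\operatorname{Var}(Y_\omega\mid b)=\operatorname{tr}(\Sigma_\omega S^\beta_{-\omega}).$$

For a positive semidefinite matrix $U$, let $U^\circ$ be obtained by replacing each eigenvalue $\lambda$ with $\min\{\lambda,1\}$. Then $0\preceq U^\circ\preceq U$ and $\operatorname{tr}U^\circ\ge m-\|U-I\|_*$. For positive semidefinite $U$ and $V$,
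$$\operatorname{tr}(UV)\ge\operatorname{tr}(U^\circ V^\circ)\ge\operatorname{tr}U^\circ+\operatorname{tr}V^\circ-m,$$
because $\operatorname{tr}((I-U^\circ)(I-V^\circ))\ge0$.

The matrix $S^\alpha_\omega-\Sigma_\omega$ is positive semidefinite of rank at most one. Eigenvalue interlacing then gives $\operatorname{tr}\Sigma_\omega^\circ\ge\operatorname{tr}(S_\omega^\alpha)^\circ-1$. Consequently,
$$\operatorname{Var}(Y_\omega)\ge m-1-\|S^\alpha_\omega-I\|_*-\|S^\beta_{-\omega}-I\|_*.$$
Sum over $\omega\ne0$ and apply Lemma 8. ∎

**Proof of Theorem 4** It suffices to prove the bound for each value of the public coins, so assume that the protocol is deterministic. Given its transcript $\Pi$, the arrays $A$ and $B$ remain independent. Let $\alpha_j$ and $\beta_j$ be the conditional laws of their $j$th rows. The $2g$ rows are initially independent and uniform, so
$$\mathbb E\sum_j\big(D(\alpha_j)+D(\beta_j)\big)\le I(A,B;\Pi)\le\frac{gm\log w}{1000}.$$
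By Lemma 9 and the concavity of the square root, for large $w_0$,
$$\mathbb E\sum_{j,z}\operatorname{Var}(H_{j,z}\mid\Pi)\ge gm\left[\Big(1-\frac1w\Big)^2-8\sqrt{\frac1{2000}+\frac1{\log w}}\right]\ge\frac{gm}2.$$

Let $H'$ be a conditionally independent copy of $H$ given $\Pi$, and put $\Delta=H-H'$. Unconditionally, every entry of $H$ and $H'$ is $\operatorname{Bin}(m,1/w)$. Its variance is at most $m/w$, and since $m\ge w$, its fourth central moment is at most $4(m/w)^2$. Hence
$$gm\le\mathbb E\|\Delta\|_2^2\le2gm,\qquad\mathbb E\|\Delta\|_4^4\le64gm^2/w.$$
The Hölder and Cauchy-Schwarz inequalities give
$$\mathbb E\|\Delta\|_1\ge\frac{(\mathbb E\|\Delta\|_2^2)^{3/2}}{(\mathbb E\|\Delta\|_4^4)^{1/2}}\ge\frac{g\sqrt{mw}}8,\qquad\mathbb E\|\Delta\|_1^2\le2g^2mw.$$
By the Paley-Zygmund inequality, $\|\Delta\|_1\ge g\sqrt{mw}/16$ with probability at least $2^{-9}$. On this event, one of $\|H-\widehat H\|_1$ and $\|H'-\widehat H\|_1$ is at least $g\sqrt{mw}/32$. These two variables have the same law, and the theorem follows. ∎

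### 5.4. Lower bound on memory

The remaining lower bounds use *staircase distributions*. For an integer $w$, put
$$\lambda_j=2w^2+2wj,\qquad 0\le j<w.$$
A *light* symbol of level $j$ has probability $\lambda_j/n$, and one *filler* symbol has all the remaining probability. Adjacent levels are about a standard deviation apart, an idea taken from the lower-bound examples of Acharya et al. (2013). Below, $\kappa$ is the constant of Fact 12.

**Proof of Theorem 2** For a small constant $b>0$, set
$$w=\big\lfloor(b\epsilon\sqrt n)^{1/2}\big\rfloor,\qquad m=\lceil w/\epsilon^2\rceil,\qquad m'=\lceil2m/\kappa^2\rceil.$$
Then $m\ge w\ge n^{1/9}$. Let $p$ be the staircase with $m'$ symbols at each level. It has $O(n^{3/4})$ symbols. The light ones have total probability
$$q\le4m'w^3/n\le24b^2/\kappa^2,$$
and we fix $b$ so that $q\le2^{-13}$.

*Embedding the inputs.* We turn an estimator into a protocol for Theorem 4 with $g=w$. Alice will produce the first $\lfloor n/2\rfloor$ samples and Bob the rest. They generate the light counts in their halves as independent Poisson variables with the correct means.

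For a symbol of level $j$, both means are within one of $\lambda_j/2$. By Fact 12, the law of its two counts is a mixture that gives weight $\kappa^2$ to the uniform distribution on
$$\{\lambda_j/2,\dots,\lambda_j/2+w-1\}^2.$$
The public coins mark each light symbol independently with probability $\kappa^2$, to indicate that it uses this uniform component. By a Chernoff bound, every level has at least $m$ marked symbols, except with probability at most $we^{-m/4}=o(1)$.

If so, the $x$th marked symbol of level $j$, for $x\le m$, is *embedded*. It receives the counts $\lambda_j/2+A_{j,x}$ and $\lambda_j/2+B_{j,x}$, with the inputs read as integers in $\{0,\dots,w-1\}$. Otherwise no symbol is embedded. The public coins draw the counts of all other light symbols from their designated components. Overall, the light counts have exactly the intended Poisson law.

Each player pads with fillers to the required length and orders the half uniformly at random, using public coins. If the light symbols do not fit, the player uses an arbitrary sequence. By Fact 11, the resulting stream is within total variation distance $2q$ of an i.i.d. sample from $p$. The players run the estimator on it by exchanging states, including the final state. This takes at most $2ts$ bits.

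*Recovering the histograms.* With probability $1-o(1)$, the embedding takes place, both halves fit, and the filler has multiplicity above $4w^2$. Assume that this happens. Let $L_\mu$ be the total probability of the non-embedded light symbols of multiplicity $\mu$, which the public coins determine.

The embedded symbols of level $j$ have multiplicities in $[\lambda_j,\lambda_j+2w)$, and these intervals are disjoint. Thus, for $0\le z<w$,
$$H_{j,z}=\frac n{\lambda_j}\sum_{i\in\{z,\,z+w\}}\big(M_{\lambda_j+i}-L_{\lambda_j+i}\big).$$
Define $\widehat H$ by the same formula with $\widehat M$ in place of $M$. Then
$$\|\widehat H-H\|_1\le\frac n{2w^2}\|\widehat M-M\|_1.$$

We have $wm\log w\ge w^2\epsilon^{-2}\log w=\Omega(\sqrt n\log n/\epsilon)$, so Theorem 4 applies if the constant in Theorem 2 is small enough. Therefore, on a true i.i.d. sample, with probability at least $2^{-10}-2q-o(1)\ge2^{-11}$,
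$$\|\widehat M-M\|_1\ge\frac{2w^2}n\cdot\frac{w\sqrt{mw}}{32}\ge\frac{w^4}{16\epsilon n}\ge\frac{b^2\epsilon}{32}.$$
This proves the theorem. ∎

### 5.5. Lower bounds on estimation

The average probability of a symbol of multiplicity $\mu$ depends on the slope of $\nu\mapsto\mathbb E\Phi_\nu$ at $\mu$. Changing the populations of two adjacent levels of a staircase can alter this slope while leaving $\mathbb E\Phi_\mu$ fixed. A narrow window cannot reliably detect the change. Appendix B.2 turns this observation into part (b) of the next lemma. Part (a) is an expectation form, without logarithmic factors, of the $\ell_1$ bound in Theorem 3 of Acharya et al. (2013).

**Lemma 10** *Even when $p$ is restricted to distributions on $\{1,\dots,n\}$:*

*(a) every estimator has risk at least $cn^{-1/4}$;*

*(b) if $1\le r\le cn^{1/6}$, every $r$-local estimator has risk at least $cn^{-1/6}r^{-1/2}$.*

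**Proof of the lower bounds in Theorems 1 and 3** For Theorem 1, put $\epsilon=\min\{1,c\sqrt n\log n/(ts)\}$, with $c$ as in Theorem 2. Apply Theorem 2 if $\epsilon\ge n^{-1/4}$, and Lemma 10(a) otherwise. For Theorem 3, apply Lemma 10(b) if $r\le cn^{1/6}$. For larger $r$ we have $n^{-1/6}r^{-1/2}=O(n^{-1/4})$, so part (a) suffices. ∎

## Appendix A. Useful facts

We use the Paley-Zygmund inequality in the form $\Pr(Y\ge\mathbb EY/2)\ge(\mathbb EY)^2/(4\,\mathbb EY^2)$ for $Y\ge0$.

### A.1. Poisson approximation

**Fact 11** *In an i.i.d. sample, the multiplicities of a set of symbols of total probability $q$ are jointly within total variation distance $q$ of independent Poisson variables with the same means.*

**Proof** Given their sum, the counts have the same multinomial law in both models. For sample length $l$, the sums are $\operatorname{Bin}(l,q)$ and $\operatorname{Poi}(lq)$. These are within total variation distance $q$ (Barbour and Hall, 1984). ∎

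**Fact 12** *Let $P_\lambda(a)=e^{-\lambda}\lambda^a/a!$. There is a constant $\kappa\in(0,1)$ such that, for all large $w$:*

*(i) $P_\lambda(a)\ge\kappa/w$ if $w^2/2\le\lambda\le5w^2$ and $|a-\lambda|\le4w$;*

*(ii) $P_\lambda(a)\le w^{-1}\exp(-(a-\lambda)^2/(8w^2))$ if $a,\lambda\in[2w^2,4w^2]$.*

**Proof** Write $P_\lambda(a)=P_a(a)e^{-\psi}$, where $\psi=\lambda-a-a\log(\lambda/a)$. Stirling's formula gives $P_a(a)\sim(2\pi a)^{-1/2}$. Both parts now follow from
$$\frac{(a-\lambda)^2}{2\max\{a,\lambda\}}\le\psi\le\frac{(a-\lambda)^2}{2\min\{a,\lambda\}}.\qquad∎$$

### A.2. Bounds for multinomial counts

**Fact 13** *If the functions $f_x$ are such that $\sum_x|f_x(\mu_x)|$ is bounded, then*
$$\operatorname{Var}\Big(\sum_xf_x(\mu_x)\Big)\le2\sum_x\operatorname{Var}(f_x(\mu_x)).$$

**Proof** We may assume that every $p_x<1$ and, by dominated convergence, that the sum is finite. For $x\ne y$, the indicators of $X_1=x$ and $X_1=y$ have maximal correlation
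$$\sqrt{\frac{p_xp_y}{(1-p_x)(1-p_y)}}.$$
The maximal correlation between two sequences formed from i.i.d. pairs equals that of a single pair (Witsenhausen, 1975). Writing $\sigma_x^2=\operatorname{Var}(f_x(\mu_x))$, we obtain
$$\operatorname{Cov}\big(f_x(\mu_x),f_y(\mu_y)\big)\le\frac12\left(\frac{\sigma_x^2p_y}{1-p_x}+\frac{\sigma_y^2p_x}{1-p_y}\right).$$
The sum over ordered pairs $x\ne y$ is at most $\sum_x\sigma_x^2$. ∎

Write $\nabla f(a)=f(a+1)-f(a)$.

**Fact 14** *For every $q\in[0,1]$, the probability mass function $b$ of $\operatorname{Bin}(n-1,q)$ satisfies*
$$\sum_{0\le\nu\le3\sqrt n}(\nu+1)^{3/2}\,|\nabla^3b(\nu-2)|\le C.$$

**Proof** If $q>1/2$, every term is exponentially small by Hoeffding's inequality. Otherwise let $N\sim b$ and $\lambda=(n-1)q$.

Write $b$ as a convolution of three binomials with nearly equal numbers of trials. Each is unimodal with maximum at most $C(1+\lambda)^{-1/2}$, so its first difference has $\ell_1$ norm at most twice this. Hence $\|\nabla^3b\|_1\le C(1+\lambda)^{-3/2}$, which handles the terms with $\nu\le2\lambda+3$. The other terms total at most
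$$C\,\mathbb E\big[N^{3/2}\mathbf 1\{N>2\lambda+1\}\big]\le C\,\frac{\mathbb E(N-\lambda)^4}{(2\lambda+1)^{5/2}}\le C\,\frac{\lambda+3\lambda^2}{(2\lambda+1)^{5/2}}\le C.\qquad∎$$

## Appendix B. Remaining proofs

### B.1. Proof of Lemma 6

Let $W_\mu=\{\mu+1-h_\mu,\dots,\mu+h_\mu\}$. If $h_\mu\ge2$, then
$$h_\mu\le2\sqrt\eta\,(\mu+1)^{3/4}\le(\mu+1)/2,\tag{1}$$
since $\eta\le n^{-1/6}$. Whether or not $h_\mu\ge2$, it follows that for $\nu\in W_\mu$ both $(\nu+1)/(\mu+1)$ and $h_\nu/h_\mu$ lie in $[1/2,2]$. Hence, for every $\nu$,
$$\sum_{\mu:\nu\in W_\mu}\frac1{h_\mu}\le(4h_\nu+1)\frac2{h_\nu}\le10.\tag{2}$$
This proves the bound on $\mathcal D$.

For the error bound, we use
$$M_\mu-E_\mu=\sum_x\Big(p_x-\frac{\mu_x}n\Big)\mathbf 1\{\mu_x=\mu\},\qquad\mathbb E\sum_x\Big(p_x-\frac{\mu_x}n\Big)^2\le\frac1n.\tag{3}$$
At most $n\eta^2$ symbols have multiplicity above $\mu^*$. By (3) and Cauchy-Schwarz, the indices $\mu>\mu^*$ contribute at most $\eta$ to the expected error. For $\mu\le\mu^*$, write
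$$F_\mu-M_\mu=(\mathcal DE)_\mu-(M_\mu-E_\mu).$$
We bound the standard deviations of the two terms and then the bias. Put $e_\nu=\mathbb E[E_\nu]$, so that $\sum_\nu e_\nu=1$.

*Variance.* Fact 13 and (3) give $\sum_\mu\operatorname{Var}(M_\mu-E_\mu)\le2/n$. The corresponding standard deviations, for $\mu\le\mu^*$, sum to at most $\sqrt{2(\mu^*+1)/n}\le2\eta$. Fact 13 also gives
$$\operatorname{Var}\big((\mathcal DE)_\mu\big)\le\frac2{h_\mu^4}\sum_{\nu\in W_\mu}\frac{\nu e_\nu}n\le\frac{4(\mu+1)}{nh_\mu^3}\cdot\frac1{h_\mu}\sum_{\nu\in W_\mu}e_\nu.$$
Now $h_\mu^{-3}\le r^{-3}+\eta^{-3/2}(\mu+1)^{-9/4}$. By Cauchy-Schwarz and (2), these standard deviations sum to at most
$$\left(\frac{40}n\sum_{\mu\le\mu^*}\frac{\mu+1}{h_\mu^3}\right)^{1/2}\le C\left(\frac1{nr^3\eta^4}+\frac1{n\eta^{3/2}}\right)^{1/2}\le C\eta.$$
The last step uses $1/(nr^3)\le\eta^6$ and $1/n\le\eta^4$.

*Bias.* Let $b_x$ be the probability mass function of $\operatorname{Bin}(n-1,p_x)$, so that $e_\nu=\sum_xp_xb_x(\nu-1)$. Put $d=\nabla e$. Then
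$$\mathbb E[F_\mu-M_\mu]=\big((\mathcal De)_\mu-d_\mu\big)+\big(e_{\mu+1}-\mathbb EM_\mu\big).$$
By Pascal's identity, the second term equals $\sum_xp_x^2(b_x(\mu)-b_x(\mu-1))$. For $N\sim b_x$ we have $\mathbb E[1/(N+1)]\le1/(np_x)$, so $\Pr(N\le\mu^*)\le(\mu^*+1)/(np_x)$. The second terms therefore have absolute sum at most $2(\mu^*+1)/n\le C\eta$.

For the first term, summation by parts gives
$$(\mathcal De)_\mu=\sum_{|i|<h_\mu}\frac{h_\mu-|i|}{h_\mu^2}\,d_{\mu+i}.$$
The weights are symmetric and sum to one. The first term vanishes if $h_\mu=1$. Otherwise, the identity
$$d_{\mu+i}+d_{\mu-i}-2d_\mu=\sum_{|l|<i}(i-|l|)\,\nabla^3e_{\mu+l-1}$$
and (1) give
$$|(\mathcal De)_\mu-d_\mu|\le h_\mu\sum_{\nu\in W_\mu}|\nabla^3e_{\nu-1}|\le\frac{12\eta}{h_\mu}\sum_{\nu\in W_\mu}(\nu+1)^{3/2}|\nabla^3e_{\nu-1}|.$$
Only indices $\nu\le2\mu^*+1\le3\sqrt n$ occur. Summing over $\mu$, and applying (2) and Fact 14 to each $b_x$, bounds the total by $C\eta$. ∎

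### B.2. Proof of Lemma 10

Let $b>0$ be a small constant. In both parts we choose integers $m\ge w$ with $mw^3\le bn$ and $w\to\infty$.

*A random staircase.* Draw $\theta$ uniformly from $[1,2]^w$. Given $\theta$, give level $j$ an independent $\operatorname{Poi}(m\theta_j)$ number of symbols. With probability $1-o(1)$ there are at most $3mw$ light symbols, of total probability at most $12b$. In that case, add the filler and name the symbols by a uniformly random injection into $\{1,\dots,n\}$. Otherwise let $p$ be arbitrary.

In the *ideal model*, the light symbols have independent $\operatorname{Poi}(\lambda_j)$ multiplicities and the filler is ignored. By Fact 11, the real and ideal models can be coupled so that, except with probability $12b+o(1)$, the light multiplicities agree and the filler has multiplicity above $5w^2$.

We will show that in the ideal model, for every $\mu\in[\lambda_0,\lambda_{w-1})$ and every estimator of the kind in question,
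$$\Pr\big(|\widehat M_\mu-M_\mu|\ge c_1m/n\big)\ge c_1.\tag{4}$$
Here $c_1>0$ does not depend on $b$, provided that $b$ is small enough. Taking also $12b\le c_1/4$, the same event has probability at least $c_1/2$ in the real model. Summing over the $2w(w-1)$ values of $\mu$ then shows that the risk is at least
$$c\,mw^2/n.\tag{5}$$

Fix $\mu\in[\lambda_j,\lambda_{j+1})$ and abbreviate $P_{\lambda_i}$ to $P_i$. Given $\theta$, Poisson thinning shows that the ideal prevalences are independent Poisson variables with means
$$f_\theta(\nu)=m\sum_i\theta_iP_i(\nu).$$
Given $\theta$ and the prevalences, $nM_\mu$ is a sum of $\Phi_\mu$ independent copies of a variable $\Lambda_\theta$ with
$$\Pr(\Lambda_\theta=\lambda_i)=m\theta_iP_i(\mu)/f_\theta(\mu).$$
Fact 12 gives, uniformly in $\theta\in[1,2]^w$,
$$f_\theta(\nu)\ge\frac{\kappa m}w\ \text{ for }|\nu-\mu|\le w,\qquad f_\theta(\mu)\le\frac{Cm}w,\qquad\mathbb E(\Lambda_\theta-\mu)^2\le Cw^2.\tag{6}$$

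*Part (a).* Take $m=w=\lfloor(bn)^{1/4}\rfloor$. Because the names are random, the real sample is uniform among the sequences with its profile, even given $M$. That profile is determined by the light prevalences. We may therefore treat the estimator as a randomized function of the light prevalences, and reveal $\theta$ to it as well.

By (6), $\Phi_\mu=1$ with probability at least $c$. Given this event, $\theta$, and all the prevalences, $nM_\mu$ takes each of the values $\lambda_j$ and $\lambda_j+2w$ with probability at least $c$. This proves (4), and (5) is then $\Omega(n^{-1/4})$.

*Part (b).* Take $w=\lceil n^{1/6}\sqrt r\rceil$ and $m=\lfloor bn/w^3\rfloor$. If $r\le cn^{1/6}$, with $c$ small in terms of $b$, then
$$r\le w\le m,\qquad mr^3/w^3\le b.$$
Define $\delta\in\mathbb R^w$ by
$$\delta_j=-\frac\kappa{4wP_j(\mu)},\qquad\delta_{j+1}=\frac\kappa{4wP_{j+1}(\mu)},$$
with all other entries zero. Both nonzero entries have magnitude at most $1/4$. So the set $V$ of those $\theta$ for which $\theta$ and $\theta'=\theta+\delta$ both lie in $[1,2]^w$ has volume at least $9/16$.

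Fix $\theta\in V$. By construction $f_{\theta'}(\mu)=f_\theta(\mu)$, and by (6),
$$\mathbb E\Lambda_{\theta'}-\mathbb E\Lambda_\theta=\frac{\kappa m}{4w}\cdot\frac{2w}{f_\theta(\mu)}\ge cw.\tag{7}$$

On the other hand, the two parameters give nearly the same window. For $i\in\{j,j+1\}$ and $|\nu-\mu|\le r$, the ratio $P_i(\nu)/P_i(\mu)$ is a product of at most $r\le w$ factors $1+O(1/w)$. It is therefore $1+O(r/w)$, and
$$|f_{\theta'}(\nu)-f_\theta(\nu)|\le Cmr/w^2.$$
The KL divergence between the two laws of $(\Phi_\nu)_{|\nu-\mu|\le r}$ is at most
$$\sum_{|\nu-\mu|\le r}\frac{(f_{\theta'}(\nu)-f_\theta(\nu))^2}{f_\theta(\nu)}\le\frac{Cmr^3}{w^3}\le Cb.$$
For small $b$, Pinsker's inequality bounds their total variation distance by $\kappa/16$.

Couple the two windows maximally, and use the same coins for the estimator. Given the windows, draw the two combined probabilities $M_\mu$ and $M'_\mu$ independently. Since $f_\theta(\mu)\ge\kappa$, the Paley-Zygmund inequality gives $\Pr(\Phi_\mu\ge f_\theta(\mu)/2)\ge\kappa/8$. So with probability at least $\kappa/16$, the windows agree and $\Phi_\mu\ge\kappa m/(2w)$.

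Given such windows, (6) and (7) show that $n(M'_\mu-M_\mu)$ has mean at least $c\Phi_\mu w$ and second moment at most $C\Phi_\mu^2w^2$. A second application of Paley-Zygmund gives $|M'_\mu-M_\mu|\ge cm/n$ with conditional probability at least $c$. The two estimates coincide, so one of them then errs by at least half this amount.

Thus the probabilities of an error at least $cm/n$ under $\theta$ and under $\theta+\delta$ sum to at least $c$. Integrating over $V$ proves (4). Finally, (5) is at least $cb/w=\Omega(n^{-1/6}r^{-1/2})$. ∎

### B.3. Proof of Corollary 5

Take $g=1$, $w=\lfloor\tau/2\rfloor$, and $m=\lfloor w/(100\epsilon)^2\rfloor\ge w$. For each $x\le m$, Alice inserts $A_x+1$ copies of $x$ and Bob inserts $B_x$ copies. The stream has $d=m$ distinct symbols and length at most $2mw$, and
$$H_z=\Phi_{z+1}+\Phi_{z+w+1}.$$
Simulating the algorithm therefore estimates $H$ to within $\epsilon m$ with probability at least $2/3$, using $2ts$ bits.

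Run a large constant number of independent copies. Select an output that is within $2\epsilon m$ of more than half of the outputs, if one exists. With probability greater than $1-2^{-10}$, more than half of the copies succeed. A selection then exists, and its error is at most
$$3\epsilon m<\sqrt{mw}/32.$$
Theorem 4 now gives $ts=\Omega(m\log w)=\Omega(\epsilon^{-2}\tau\log\tau)$. ∎
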